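# Sharp error bounds for the reconstruction of long ancestral sequences in the TKF91 model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral sequence reconstruction asks for the DNA sequence at the root of a known phylogeny, given the sequences at its leaves. Insertions and deletions make this difficult because they hide which sites correspond. For the TKF91 model on trees of bounded height, Fan and Roch gave an explicit consistent estimator. Their error bound requires a number of taxa exponential in the length of the root.

We prove bounds that are uniform in the sequence length. Suppose that sequences have $n$ sites on average and that the tree has $m$ lineages at distance $s$ from the root. We construct an estimator with error probability at most
$$qns+Cn\big(s^2+\exp(-\exp((\log m)^{c_0}))\big),$$
where $q$ is the mutation rate per site and $c_0>0$ is absolute. The constant $q$ is optimal. In particular, $\exp((\log\log n)^{O(1)})$ lineages suffice, and the running time is then almost linear. On an arbitrary tree of bounded height, we also locate the threshold for exact recovery, up to a factor $n^{o(1)}$ and the removal of that many lineages.

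## 1 Introduction

**Background.** The sequences of living species carry information about the sequence of their common ancestor. When the only mutations are substitutions, each site can be treated separately. Insertions and deletions (indels) remove this option, since the correspondence between sites is not observed. The standard model with indels is the TKF91 process [TKF91].

On trees of bounded height, the root can be recovered with probability tending to one if many lineages separate close to it. This is the *big bang condition* of [FR18], which builds on [GS10]. Fan and Roch [FR20] constructed an explicit estimator for the TKF91 process that is consistent under this condition. If the tree has $m$ lineages at distance $s$ from the root, then for every $\epsilon>0$ its error probability is at most
$$\epsilon+C_1e^{-C_2m}+C_3s. \tag{1}$$

The constants in (1) depend on $\epsilon$ and on the mean sequence length. For a root of length $M$, the estimator solves a Vandermonde system whose inverse has norm exponential in $M$. The proof of (1) therefore needs both $m$ and $1/s$ to be at least exponential in $M$. To our knowledge, (1) has remained the best bound for an efficient estimator in this setting.

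**Our results.** Let $n$ be the mean number of sites.

- Theorem 1 removes the term $\epsilon$ from (1) and makes the dependence on $n$ linear. Exact recovery needs only $s=o(1/n)$ and $m\ge\exp((\log\log n)^{O(1)})$.
- Theorem 2 shows that the leading term of the new bound is optimal, including its constant. It also shows that no bound without $\epsilon$ can decay like $\exp(-m^\alpha)$.
- Theorem 3 treats each tree separately. It bounds the optimal error above and below by a weighted cut problem near the root. The lower bound holds even if the ancestral site of every letter is revealed, and the upper bound is attained efficiently from unaligned sequences.

**Further related results.** Andoni, Daskalakis, Hassidim and Roch [ADHR12] study approximate root reconstruction on deep trees with vanishing indel rates. Xue, Legried and Fan [XLF24] prove joint identifiability of the root, the tree and the rates in the TKF91 model. Ho and Dinh [HD21] study the big bang condition for other trait models.

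With independent leaves and deletions only, our problem becomes trace reconstruction, and we borrow three ideas from that subject.

1. The generating function identity in Lemma 1 is the TKF91 form of identities in [DOS17, NP17, CDLSS21, Cha21].
2. Peres and Zhai [PZ17] and Holden, Pemantle, Peres and Zhai [HPPZ20] recover a random string letter by letter, aligning each trace to the known prefix. Our alignment test is a crude version of the block test of [HPPZ20]. Rubinstein [Rub23] made this method a general reduction and obtained $\exp(\tilde O(\log^{1/5}n))$ traces.
3. Burudgunte, Valiant and Wang [BVW26] proved a quasipolynomial worst-case bound for the deletion channel by taking products of statistics at increasing scales. The preprint [OAI26a] made it algorithmic. That paper uses products of at most four windowed Fourier sums, a Poisson estimate, and a chain of frequency pairs with prescribed differences.

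Section 3 adapts the third argument. We use one-sided windows, solve for the unknown values directly instead of using a moment relaxation, and allow insertions and substitutions.

The trace reconstruction results above assume independent samples. On a phylogeny, one early mutation can bias a constant fraction of the leaves. The main new work is to determine the cost of this dependence, which we do in Sections 4.2–4.5.

**Outline.** Section 2 gives the model, the estimator and the theorems. Section 3 develops the tools that concern a single edge. Section 4 proves the theorems, and Section 5 lists open questions. The appendices contain an elementary calculation and a table of notation.

## 2 Definitions and main results

### 2.1 TKF91 process

A sequence is a finite word over $\{A,T,C,G\}$ preceded by an immortal link. The letters and the link are its *sites*. Each letter is deleted at rate $\mu$ and redrawn from a distribution $\pi$ at rate $\nu>0$. Each site inserts a letter drawn from $\pi$ on its immediate right at rate $\lambda\in(0,\mu)$. We exclude the one-letter case by assuming $\max_\sigma\pi_\sigma<1$.

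Put $\gamma=\lambda/\mu$. The process is reversible for the law $\Pi$ under which the length $M$ satisfies $\mathbb P(M=j)=(1-\gamma)\gamma^j$ and the letters are i.i.d. with law $\pi$. Set
$$n=\frac1{1-\gamma},\qquad q=2\lambda+\gamma\nu\Big(1-\sum_\sigma\pi_\sigma^2\Big).$$
Under $\Pi$, the mean number of sites is $n$ and the mean jump rate is $qn$. Long sequences correspond to $\lambda\uparrow\mu$.

The descendants of a root site form a contiguous *block*, and different blocks evolve independently. Fix a time $h>0$ and let
$$\beta=e^{-(\mu-\lambda)h},\qquad \eta=\frac{1-\beta}{1-\gamma\beta},\qquad r=\gamma\eta,\qquad \kappa=e^{-(\mu+\nu)h}.$$
A *fresh* letter is an independent draw from $\pi$. A *tail* is a word of fresh letters whose length is $j\ge0$ with probability $(1-r)r^j$. The transition probabilities of [TKF91], recalled in the proof of [FR20, Lemma 1], give the following description at time $h$.

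- The block of the link is a tail.
- The block of a letter is empty with probability $\eta$. Otherwise it is a *head* followed by an independent tail. With probability $\kappa$ the head is *intact*, meaning that it is the root letter and was never redrawn. With probability $1-\eta-\kappa$ the head is fresh.

We call the block lengths, together with the set of intact heads, the *skeleton*. The block length of a letter has mean $\beta=(1-\eta)/(1-r)$ and generating function
$$\varphi(w)=\eta+(1-\eta)\frac{(1-r)w}{1-rw}.$$
The numbers $\beta$, $1-\eta$ and $1-r$ all lie in $[e^{-\mu h},1]$. This description also applies to an infinite root $x$. We write $\mathbb P^x$ for the law given the root $x$.

Throughout, $C$ and $c$ are positive constants that depend only on $\mu,\nu,\pi,h$. **They do not depend on $\lambda$ or on the tree.** The constants $c_0,A_0,A_1,A_2$ are absolute.

### 2.2 Root reconstruction and the big bang condition

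Let $T$ be a finite rooted tree with $|T|$ vertices and edge lengths $|e|$. The root sequence is drawn from $\Pi$. The process then runs down the edges, independently after each branching. An estimator knows $T$ and the parameters and sees the leaf sequences. It *errs* unless it returns exactly the root sequence.

We assume that every leaf is at distance $h$ from the root. As in [FR20], shallower leaves can be extended by simulation, so our upper bounds cover all trees of height at most $h$. Running times count arithmetic operations and draws from standard distributions.

For $0<s<h$, let $T(s)$ be the part of $T$ within distance $s$ of the root, with non-root vertices that have one child suppressed. Its leaf set $\partial T(s)$ is the set of *lineages* at level $s$. A sequence of trees $T^k$ satisfies the *big bang condition* if $|\partial T^k(s)|\to\infty$ for every $s$.

We also need a finer description of the tree near its root. A set $\mathcal C$ of edges of $T(s)$ *covers* a lineage if it meets the path from the root to that lineage. Its weight is $\mathrm{wt}(\mathcal C)=\prod_{e\in\mathcal C}|e|$. Define
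$$H_m(T,s)=\max\ \min\{\mathrm{wt}(\mathcal C_1),\mathrm{wt}(\mathcal C_2)\},$$
where the maximum is over pairs such that $\mathcal C_1\cup\mathcal C_2$ leaves at most $m$ lineages uncovered. The motivation is that mutations on $\mathcal C_1$ from one root letter, and on $\mathcal C_2$ from another, can produce the same data on all covered lineages.

### 2.3 Main results

**Root reconstruction algorithm.** The estimator depends on a level $s$ and on an integer $\ell$ that sets its accuracy. Put $m_0=\lceil\exp((\log\ell)^{A_1})\rceil$.

- **Step 1: Restriction.** Choose several *groups* of $m_0$ leaves, all below different lineages at level $s$.
- **Step 2: Padding.** Draw an infinite i.i.d. word from $\pi$, called the *pad*. Simulate the blocks of its letters on the tree and append them to the chosen leaves. Only the parts that are read are generated. The data now descend from an infinite i.i.d. root $x$, independent of $M$, whose first $M$ letters form the true root.
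- **Step 3: Sequence estimator.** For $i=1,2,\dots$, do the following.
  - Align each chosen leaf to the letters already decided (Section 4.1).
  - Let each group vote for a value of $x_i$ (Section 4.2).
  - Decide $x_i$ from the votes.
- **Step 4: Stopping.** Stop when the last $\ell^2$ decided letters equal the first $\ell^2$ letters of the pad, and return the letters before them. In any case stop after $\ell^2(M'+2)$ letters, where $M'$ is the unpadded length of the first chosen leaf.

For Theorem 1 there are five groups, and the decision is by majority (Section 4.3). For Theorem 3 the decision is by a form of weighted parsimony (Section 4.5).

**Statement of results.**

**Theorem 1 (Error bound).** *There is an absolute $c_0>0$ with the following property. For every $\lambda\in(0,\mu)$, every tree $T$, every $s\in(0,h)$ and every integer $1\le m\le|\partial T(s)|$, there is an explicit estimator with*
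$$\mathbb P(\mathrm{error})\le qns+Cn\Big(s^2+\exp\big(-\exp((\log m)^{c_0})\big)\Big). \tag{2}$$
*Its expected running time is at most $C(|T|+n\,e^{\sqrt{\log m}})$.*

Consider trees $T^k$ and rates $\lambda_k$, with mean numbers of sites $n_k$. By (2), the estimator is consistent as soon as there are $s_k$ such that
$$n_ks_k\to0,\qquad |\partial T^k(s_k)|\to\infty,\qquad |\partial T^k(s_k)|\ge\exp\big((2\log\log 3n_k)^{1/c_0}\big).$$
For fixed $\lambda$, such $s_k$ exist under the big bang condition. This recovers the consistency result of [FR20].

**Theorem 2 (Optimality).**

*(a) Let $T$ be an edge of length $t<s$ followed by any number of leaf edges. Every estimator errs with probability at least $qnt-Cn^2t^2$.*

*(b) Fix $\lambda$ and $\alpha>0$. For all large $m$, every estimator on the star with $m$ leaves errs with probability at least $\exp(-m^\alpha)$.*

Suppose that $\lambda$ stays bounded away from $0$, that $ns\to0$, and that $m\ge\exp((2\log\log(1/s))^{1/c_0})$. Theorems 1 and 2(a) then show that the optimal error on the worst tree with $m$ lineages at level $s$ is
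$$(1+o(1))\,qns.$$

Particular trees can be much better than the worst one.

**Theorem 3 (Threshold on a given tree).** *Fix $B>0$ and let $\lambda\uparrow\mu$. Put*
$$s=\exp(-(\log n)^{2/3}),\qquad m=\lceil\exp((\log\log n)^{A_2})\rceil .$$
*The following hold uniformly in $T$.*

*(a) There is an explicit estimator, with expected running time $(n+|T|)\,n^{o(1)}$, such that*
$$\mathbb P(\mathrm{error})\le n^{1+o(1)}H_m(T,s)+n^{-B}.$$

*(b) Every estimator is correct with probability at most*
$$\big(1+cn\,H_0(T,s)^{1+o(1)}\big)^{-1}.$$
*This holds even if it is told $M$ and the root site from which each leaf letter descends.*

Thus, for fixed $\epsilon>0$, exact recovery is achieved when $H_m\le n^{-1-\epsilon}$ and is impossible when $H_0\ge n^{-1+\epsilon}$.

For example, let the root have $d$ edges of length $n^{-\theta}$, with $d$ and $\theta>0$ fixed, and let each be followed by $2m$ leaf edges. For large $n$ we have $H_0=H_m=n^{-\theta\lceil d/2\rceil}$, so the threshold is $\theta=1/\lceil d/2\rceil$. When $d\ge3$, the root can therefore be recovered even though polynomially many mutations separate it from each of its children.

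## 3 Key ideas in the construction of the root estimator

This section concerns a single edge of length $h$. We define slowly varying functions of the root, called *features*. Together with a prefix of the root, they determine the next letter (Lemma 4). They can also be estimated from a leaf (Lemma 5). Because they vary slowly, a rough alignment will be enough to use them.

We take $\ell\ge\ell_0(\mu,\nu,\pi,h)$. A quantity is *moderate* if it is at most $\exp((\log\ell)^{O(1)})$, with an absolute exponent. A probability is *negligible* if it is at most $e^{-c\ell^2}$. We write $\nabla F(i)=F(i)-F(i-1)$ and use the Leibniz rule
$$\nabla^p(FG)(i)=\sum_{l=0}^p\binom pl\nabla^lF(i)\,\nabla^{p-l}G(i-l). \tag{3}$$

Fix a letter $\sigma$ and put $f=\mathbf 1\{\cdot=\sigma\}-\pi_\sigma$. For $|w_1|,\dots,|w_k|<1$, define the *chain sum*
$$S_{w_1,\dots,w_k}(y)=\sum_{0=i_0<i_1<\dots<i_k}\ \prod_{t=1}^k w_t^{\,i_t-i_{t-1}-1}f(y_{i_t}).$$
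For $k=0$ it equals $1$.

**Lemma 1 (Chain sums).** *Let $Y$ be the sequence at time $h$ from an infinite root $x$, and put $\chi(w)=\kappa(1-r)/(1-rw)$. Then*
$$\mathbb E^xS_{w_1,\dots,w_k}(Y)=S_{\varphi(w_1),\dots,\varphi(w_k)}(x)\prod_t\chi(w_t).$$

*Proof.* Given the skeleton, any term that contains a fresh letter has mean zero. The other terms come from root sites $j_1<\dots<j_k$ with intact heads, an event of probability $\kappa^k$. Put $j_0=0$. The $t$-th gap in $Y$ then consists of the tail of site $j_{t-1}$ and of $j_t-j_{t-1}-1$ whole blocks. These pieces are independent, so their generating functions multiply. ∎

**Lemma 2 (Continuation from low frequencies).** *There is an absolute integer $A_0\ge5$ with the following property. Let $0<\delta\le1/2$ and let $K\ge1$ be an integer. Let $d$ be a finitely supported sequence on $\mathbb Z$ that vanishes at negative integers, with $\|d\|_1\le1$. Suppose that $E(z)=\sum_id(i)z^i$ satisfies $|E(e^{\mathrm i\omega})|\le e^{-A_0K}$ on a subset of $[-\delta,\delta]$ of measure at least $\delta/4$. Then:*

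*(a) $|d(0)|\le e^{-A_0K\delta/(8\pi)}$.*

*(b) If also $\|\nabla^Kd\|_1\le(12\delta)^K$, then $|d(u)|\le e^{-3K}$ for $0\le u\le3K/\delta$.*

*Proof.* The function $\log|E|$ is subharmonic and nonpositive on the closed unit disc. The mean value inequality at $0$ gives (a).

For (b), let $R=12e^9$ and $|z|=1-\delta$. If $|1-z|\ge R\delta$, then
$$|E(z)|\le\|\nabla^Kd\|_1\,|1-z|^{-K}\le e^{-9K}.$$
Otherwise the Poisson kernel $(1-|z|^2)/|e^{\mathrm i\omega}-z|^2$ is at least $1/((R+1)^2\delta)$ for $|\omega|\le\delta$. Hence $\log|E(z)|\le-A_0K/(8\pi(R+1)^2)\le-9K$ if $A_0$ is large. Cauchy's estimate now gives $|d(u)|\le e^{2\delta u}e^{-9K}\le e^{-3K}$. ∎

**Features.** Define scales and orders by
$$\delta_0=(\log\ell)^{-10},\quad \delta_{j+1}=\delta_j^{3/2},\qquad K_0=\lceil(\log\ell)^{20}\rceil,\quad K_{j+1}=20A_0K_j.$$
Let $D$ be the first index with $\delta_D\le\ell^{-17}$. From now on, write $\delta=\delta_D$, $K=K_D$ and $U=\lceil24K/\delta\rceil$. Since $(3/2)^D\le\log\ell$,
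$$\ell^{-26}\le\delta\le\ell^{-17},\qquad 4^D\le(\log\ell)^4,\qquad K\le(\log\ell)^{O(1)}. \tag{4}$$

Let $b_j$ be the $K_j$-fold convolution of the geometric law $g\mapsto\delta_j(1-\delta_j)^g$ on $g\ge0$. Put
$$\varepsilon_j=e^{-K_{j+1}/10},\qquad N_j=2\lceil\varepsilon_j^{-2}\rceil,\qquad \Omega_j=\{t\delta_j/N_j:\ t\in\mathbb Z,\ |t|\le N_j\}.$$
Note that $\varepsilon_j$ is smaller than any fixed negative power of $\ell$.

A feature is a rule that turns a sequence $\xi:\mathbb Z\to[-1,1]$ into another sequence $F=F[\xi]$. The only feature of level $0$ is $\xi$ itself. For $F$ of level $j$, set
$$F_\omega(i)=\sum_{g\ge0}b_{j+1}(g)e^{\mathrm i\omega g}F(i-g).$$
The features of level $j+1$ are the real and imaginary parts of the *balanced products*
$$F_{\omega_1}\cdots F_{\omega_p},\qquad 2\le p\le4,\quad \omega_t\in\Omega_j,\quad |\omega_1+\dots+\omega_p|\le\delta_{j+1}. \tag{5}$$
The number of features of level at most $D$ is $e^{O(K)}$, which is moderate. Features are real, are bounded by $1$, and commute with translations. The value $F(i)$ depends only on $\xi$ at positions up to $i$, and it is zero if $\xi$ vanishes there.

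**Lemma 3 (Smoothness and memory).**

*(a) If $F$ has level $j\ge1$, then $\|\nabla^pF\|_\infty\le(9\delta_j)^p$ for $p\le K_j$.*

*(b) If $F$ has level $D$ and $\xi=\xi'$ on $(i-U,i]$, then $|F[\xi](i)-F[\xi'](i)|\le e^{-5K}$.*

*Proof.* (a) Placing one difference on each of $p$ geometric factors gives $\|\nabla^pb_j\|_1\le(2\delta_j)^p$. Each factor of a balanced product of level $j$ is $e^{\mathrm i\omega i}$ times the convolution of $b_j$ with a sequence bounded by $1$. The exponentials multiply to $e^{\mathrm i\theta i}$ with $|\theta|\le\delta_j$. By (3), the $p$-th difference of the product is at most $(\delta_j+4\cdot2\delta_j)^p$.

(b) By induction, $|F[\xi]-F[\xi']|\le4^D\,b_D*\dots*b_1*|\xi-\xi'|$. The kernel is the law of a sum of at most $2K$ independent geometric variables. Each of them has generating function at most $2$ at the point $1+\delta/2$. By Markov's inequality, the difference at $i$ is at most $2\cdot4^D\,4^K(1+\delta/2)^{-U}\le e^{-5K}$. ∎

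At least half the mass of $b_j$ lies in $[0,2K_j/\delta_j]$. So this interval contains a point $g_j$ with $b_j(g_j)\ge\ell^{-27}$. Put $u_0=0$ and $u_j=u_{j-1}+g_j$. Then $u_j\le3K_j/\delta_j\le\ell^{27}$.

**Lemma 4 (From features to the next letter).** *Suppose that $\xi$ is known at negative integers and vanishes to the left of $-\ell^{27}$. Given $F(u_D)$ to within $e^{-K}$ for every feature $F$ of level $D$, one can compute $\xi(0)$ to within $1/4$ in moderate time.*

*Proof.* We descend through the levels. Suppose that all features of level $j+1$ are known at $u=u_{j+1}$ to within $e^{-K_{j+1}}$. Let $F$ have level $j$. We find $F(u_j)$ to within $e^{-K_j}$ if $j\ge1$, and to within $1/4$ if $j=0$. The values of $F$ at negative integers can be computed directly.

Write $\varepsilon=\varepsilon_j$, $N=N_j$ and $\Theta(\omega)=F_\omega(u)$. Then $\Theta(-\omega)=\overline{\Theta(\omega)}$, and every balanced product of values of $\Theta$ is known to within $2\varepsilon^{10}$.

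*(A) Estimating $\Theta$ to within $2\varepsilon$ at $N/2$ grid points.* Call $\omega\in\Omega_j$ *large* if the estimate of $|\Theta(\omega)|^2$ is at least $2\varepsilon^2$. Then $|\Theta|\ge\varepsilon$ at large points and $|\Theta|\le2\varepsilon$ at the others.

Suppose first that some grid point $\theta\in[0,\delta_j/2]$ is not a difference of two large points. For every grid point $\omega\in[-\delta_j,\delta_j/2]$, one of $\omega$ and $\omega+\theta$ is not large. So at least $3N/4$ points are not large, and we use the estimate $0$ there.

Otherwise, for each grid point $\theta\in[0,\delta_j/2]$, choose large points $\omega_\theta$ and $\omega_\theta+\theta$, and put
$$\psi(\theta)=\Theta(\omega_\theta+\theta)\overline{\Theta(\omega_\theta)}.$$
The number $\psi(0)$ is a balanced product, and so is $\psi(\theta')\overline{\psi(\theta)}$ when $|\theta'-\theta|\le\delta_{j+1}$. These products have modulus at least $\varepsilon^4$, so they are known with relative error at most $2\varepsilon^6$. Move from $0$ to $\theta$ in at most $\ell^{26}$ such steps, solving for the next value of $\psi$ each time. This gives $\psi(\theta)$ with relative error at most $\varepsilon^5$. Finally, $\Theta(\theta)\overline{\psi(\theta)}$ is also a balanced product, and division gives $\Theta(\theta)$ to within $\varepsilon$.

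*(B) Fitting a sequence.* Find $F'(0),\dots,F'(u)\in[-1,1]$ such that, with $F'=F$ at negative integers:

- $F'_\omega(u)$ is within $3\varepsilon$ of the estimate from (A) at each of the $N/2$ points;
- if $j\ge1$, then $|\nabla^pF'(i)|\le(10\delta_j)^p$ for $1\le p\le K_j$ and $0\le i\le u$.

These constraints are convex, with moderate Lipschitz constants. By Lemma 3(a), $F$ satisfies them with slack at least $\min\{\varepsilon,\delta_j^{K_j}\}$, whose inverse is moderate. Projected subgradient descent on the largest violation therefore finds a solution in moderate time.

*(C) Accuracy.* Let $d(i)=b_{j+1}(u-i)(F'(i)-F(i))/2$, which is supported on $[0,u]$. Then $\|d\|_1\le1$. In the notation of Lemma 2,
$$|E(e^{\mathrm i\omega})|=\tfrac12|F'_\omega(u)-F_\omega(u)|\le3\varepsilon$$
at the $N/2$ points. The left side is $u$-Lipschitz in $\omega$, and the mesh is at most $\varepsilon^2$. It is therefore at most $4\varepsilon\le e^{-A_0K_j}$ on a subset of $[-\delta_j,\delta_j]$ of measure at least $\delta_j/4$.

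If $j\ge1$, apply (3) with the window $b_{j+1}(u-\cdot)$ as the first factor. Only values of $F'-F$ at positions up to $u$ occur, and we obtain
$$\|\nabla^{K_j}d\|_1\le(2\delta_{j+1}+10\delta_j)^{K_j}\le(12\delta_j)^{K_j}.$$
Lemma 2(b) gives $|F'(u_j)-F(u_j)|\le2\ell^{27}e^{-3K_j}\le e^{-K_j}$. If $j=0$, Lemma 2(a) gives $|F'(0)-\xi(0)|\le2\ell^{27}e^{-c(\log\ell)^{10}}\le1/4$. ∎

On inaccurate inputs we halt this procedure within the same time bound and accept an arbitrary answer.

**Lemma 5 (From a leaf to features).** *Let $F$ have level $D$ and let $1\le v\le30K/\delta$. There is a real function $G_{F,v}$ of the first $\ell^{30}$ letters of a word, with moderate supremum norm and computable in moderate time, such that*
$$|\mathbb E^xG_{F,v}(Y)-F[\xi](v)|\le e^{-4K}$$
*for every infinite root $x$. Here $\xi(i)=f(x_i)$ for $i\ge1$, and $\xi(i)=0$ otherwise.*

*Proof.* *(A) Only low frequencies matter.* For $\zeta=(1-\delta)e^{\mathrm i\omega}$, let $\Phi(\zeta)=\sum_{i\ge1}F(i)\zeta^i$. By Lemma 3(a), $|\Phi(\zeta)|\le\delta^{-1}(9\delta/|1-\zeta|)^K$. This is at most $\delta^{-1}(18\delta^{1/3})^K$ when $\delta^{2/3}\le|\omega|\le\pi$. Since $|\zeta|^{-v}\le e^{60K}$, Cauchy's formula gives
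$$\Big|F(v)-\frac1{2\pi}\int_{|\omega|\le\delta^{2/3}}\Phi(\zeta)\zeta^{-v}\,d\omega\Big|\le e^{-5K}. \tag{6}$$
Fix $|\omega|\le\delta^{2/3}$. We express $\Phi(\zeta)$ through chain sums.

*(B) Expansion in diagrams.* Write each real or imaginary part using the product (5) and the product with negated frequencies. Write each $b_j$ as a convolution of geometric laws. Then $F$ is a linear combination of at most $2^{4^D}$ terms, with coefficients bounded by $1$.

Each term is described by a rooted tree, which we call a *diagram*. It has $V\le(\log\ell)^{O(1)}$ nodes, of which at most $4^D$ are terminal. Each edge $e$ carries a number
$$z_e=(1-\delta_e)e^{\mathrm i\omega_e},\qquad \delta_e\in\{\delta_1,\dots,\delta_D\},\quad|\omega_e|\le\delta_e^{2/3}.$$
Note that $\zeta$ has the same form. The value of the term at $i$ is a sum over assignments of positions to the nodes, with the root at $i$ and no child to the right of its parent. An edge whose endpoints are $g$ apart has weight $\delta_ez_e^g$. A terminal node at $i'$ has weight $\xi(i')$. Only assignments with all positions positive contribute.

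Group the assignments by the order of the nodes, including ties. There are at most $V^V$ orders. Fix one, with distinct positions $0=i_0<i_1<\dots<i_k$. Its contribution to $\Phi(\zeta)$ is
$$\prod_e\delta_e\sum_{i_1<\dots<i_k}\ \prod_{t=1}^kZ_t^{\,i_t-i_{t-1}}f(x_{i_t})^{d_t}. \tag{7}$$
Here $d_t$ is the number of terminal nodes at $i_t$. The number $Z_t$ is the product of $\zeta$ and of the $z_e$ whose edges span the gap from $i_{t-1}$ to $i_t$.

*(C) Location of the $Z_t$.* A path from the root to a terminal node spans a given gap at most once. So $Z_t$ has at most $4^D+1$ factors. Write $Z_t=e^{-\alpha+\mathrm i\theta}$, where $\theta$ is the sum of their frequencies. By (4) and Cauchy–Schwarz, summing over these factors,
$$\delta\le\alpha\le2(4^D+1)\delta_1=o(1),\qquad \theta^2\le(4^D+1)\sum\delta_e^{4/3}\le(4^D+1)\delta_0^{1/2}\alpha=o(\alpha).$$
By Lemma 8 in Appendix A, $Z_t=\varphi(w)$ for some $|w|\le e^{-\delta/2}$. By the same lemma, the circle $\Gamma=\varphi(\{|w|=e^{-\delta/4}\})$ surrounds every $Z_t$ at distance at least $c\delta$.

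*(D) Reduction to chain sums.* The function $f$ takes two values that differ by $1$. Hence $f^{d_t}=c_t+c_t'f$ with $|c_t|,|c'_t|\le2$, and $c'_t=0$ if $d_t=0$. Expand (7) accordingly, and call a position *marked* if it keeps a factor $f$. At most $4^D$ positions are marked.

We sum over the unmarked positions. Each one after the last mark gives a factor $Z_t/(1-Z_t)$, of modulus at most $1/\delta$. Now consider two consecutive marks, or $0$ and the first mark. Suppose that $g$ sites lie strictly between them, and that the intervening gaps carry $Z'_1,\dots,Z'_p$. Apart from the factor $Z_1'\cdots Z_p'$, the sum is
$$\sum_{\substack{g_1,\dots,g_p\ge0\\ g_1+\dots+g_p=g-p+1}}\prod_l(Z'_l)^{g_l}=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{z^g\,dz}{\prod_l(z-Z'_l)},$$
as one sees by expanding the integrand at infinity.

Thus $\Phi(\zeta)$ is a sum of moderately many integrals of $S_{\varphi(w_1),\dots,\varphi(w_{k'})}(x)$ over $|w_t|=e^{-\delta/4}$, with $k'\le4^D$. The densities are explicit, do not depend on $x$, and are bounded by $(C/\delta)^V$.

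*(E) The statistic.* Insert this representation in the integral in (6), and replace each chain sum by $S_{w_1,\dots,w_{k'}}(Y)/\prod_t\chi(w_t)$. By Lemma 1, the result has the integral in (6) as its mean. It is moderate, because $|\chi|\ge c$ and $|S_{w_1,\dots,w_{k'}}|\le(C/\delta)^{k'}$.

Discard the terms that use a position beyond $\ell^{30}$. Since $\delta\ell^{30}\ge\ell^4$, this changes the result by at most a moderate multiple of $e^{-c\ell^4}$. The truncated chain sums can be computed by dynamic programming. The integrals have dimension at most $4^D+1$, and their integrands have moderate Lipschitz constants. So Riemann sums with moderately many points approximate the total to within $e^{-5K}$, uniformly in $Y$. Let $G_{F,v}$ be the real part of this approximation. ∎

## 4 Proofs

Let $x$ be the padded root. We first analyse the run of the estimator in which every decision is replaced by the true letter. The actual run agrees with this one up to its first wrong decision.

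### 4.1 Aligning a leaf to the known prefix

Put $W=\ell^{16}$. At step $i$, the *anchor* is $a=i-U$ if this is at least $2W$, and $a=0$ otherwise. Since $U>2W$, the letters up to $x_{a+2W}$ are already known when $a>0$.

For the alignment test, use the function $f$ of a fixed letter $\sigma$ with $0<\pi_\sigma<1$. Let $a>0$. Cut the root sites $(a,a+W]$ into $\ell^4$ segments of length $\ell^{12}$, and let $R_t$ be the sum of $f(x_j)$ over the $t$-th segment. Cut a word $y$ of length $\lfloor\beta W\rfloor$ into $\ell^4$ segments at the points $\lfloor\beta t\ell^{12}\rfloor$. Its *score* is
$$\sum_t\operatorname{sign}(R_t)\sum_{j\in\text{segment }t}f(y_j).$$
A position of a leaf *passes* if the $\lfloor\beta W\rfloor$ letters ending there exist and have score at least $\ell^9$.

Each leaf has a *pointer*, which stays at $0$ while $a=0$. At each later step it moves to the leftmost passing position within distance $4W$ of its previous value, if there is one. We then *read* the $\ell^{30}$ letters that follow the pointer.

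Number the link as site $0$. For a given leaf, let $L_j$ be the total length of the blocks of the sites up to $j$. Let $\mathcal A_0$ be the event $L_{\ell^{31}}\ge\ell^{30}$. For $a\ge2W$, let $\mathcal A_a$ be the following event.

- (A1) We have $|L_j-L_a-\beta(j-a)|\le\ell^9$ whenever $|j-a|\le2W$. Moreover $L_0\le\ell^9$ and $L_{a+\ell^{31}}-L_{a+2W}\ge\ell^{30}$.
- (A2) No position in $(L_a-5W,L_a]$ passes.
- (A3) The position $L_a+\lfloor\beta W\rfloor$ passes.

**Lemma 6 (Alignment).** *For each $a$, the probability that $\mathcal A_a$ fails, averaged over $x$, is negligible.*

*Proof.* Block lengths are independent and have uniformly exponential tails, so (A1) follows from Bernstein's inequality.

Given the skeleton and the $R_t$, the leaf letters up to $L_a$ are i.i.d. with law $\pi$. By Hoeffding's inequality, each position in (A2) passes with probability at most $\exp(-2\ell^{18}/W)=e^{-2\ell^2}$.

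For (A3), let $\iota_j$ indicate that site $j$ has an intact head. Each of the following statements fails with negligible probability.

1. The fresh letters contribute at least $-\ell^9$ to the score. This is Hoeffding's inequality given $x$ and the skeleton.
2. We have $\sum_t|R_t|\ge c\ell^{10}$. Indeed, the $R_t$ are independent, and $\mathbb P(|R_t|\ge c\ell^6)\ge1/2$ by the central limit theorem.
3. The sum of $\operatorname{sign}(R_t)\iota_jf(x_j)$, over $t$ and over $j$ in the $t$-th root segment, is at least $\kappa\sum_t|R_t|-\ell^9$. This is Hoeffding's inequality given $x$.
4. On every interval of at most $C\ell^9$ sites in $(a-2W,a+2W]$, the sum of the i.i.d. centred variables $\iota_jf(x_j)$ has modulus at most $\ell^{11/2}$.

The sites $j$ for which $L_{j-1}+1$ lies in the $t$-th leaf segment form an interval. Under (A1), its endpoints are within $C\ell^9$ of those of the $t$-th root segment. By statement 4, the contribution of the intact heads differs from the sum in statement 3 by at most $2\ell^4\ell^{11/2}$. The score is therefore at least $c\ell^{10}-2\ell^{19/2}-2\ell^9\ge\ell^9$. ∎

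Suppose that $\mathcal A_a$ holds for all anchors so far. By induction, when $a>0$ the pointer is the first passing position after $L_a$, and it is at most $L_a+\beta W$. Indeed, (A1) and the induction hypothesis show that the searched range contains $(L_a,L_a+\beta W]$ and has no positive position at or before $L_a-5W$.

### 4.2 Reconstructing a letter given the previous ones

**The vote.** For each letter $\sigma$, take the corresponding $f$ and set $\xi(j)=f(x_j)$ for $j>a$ and $\xi(j)=0$ otherwise. A group estimates $F(i+u_D)$ for every feature $F=F[\xi]$ of level $D$, as described below. It then applies Lemma 4 to $\xi(i+\cdot)$, which is allowed because $i-a\le\ell^{27}$. Adding $\pi_\sigma$ to the output gives an estimate of $\mathbf 1\{x_i=\sigma\}$. The group votes for the letter with the largest estimate.

Let $\overline G_{F,v}$ be the average of $G_{F,v}$ over the $m_0$ words read by the group. If $a=0$, the estimate of $F(i+u_D)$ is $\overline G_{F,i+u_D}$.

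If $a>0$, we correct for the random position of the pointer. Let $Y'$ be the concatenation of the blocks of the sites after $a-2W$. Let $J$ be the site whose block contains the first passing position of $Y'$. For $1\le d\le2W$, the probability $p_d=\mathbb P^x(J=a+d)$ depends only on known letters. Simulate $m_0$ independent copies of the blocks of $(a-2W,a+2W]$. Let $\hat p$ be the empirical law of $J-a$, recording $1$ when $J\notin(a,a+2W]$. Put
$$QF(j)=\sum_{d=1}^{2W}\hat p_d\,F(j+d).$$
The operator $I-Q$ is $\nabla$ composed with a convolution of norm at most $2W$. By Lemma 3(a) and (4),
$$\Big\|F-\sum_{l=0}^{K-1}(I-Q)^lQF\Big\|_\infty=\|(I-Q)^KF\|_\infty\le(18W\delta)^K\le e^{-2K}. \tag{8}$$
The group evaluates the sum in (8) at $i+u_D$, with $\overline G_{F,v}$ in place of $QF(a+v)$. This uses $U+u_D\le v\le U+u_D+2WK$. For both kinds of anchor, $v\le30K/\delta$, as Lemma 5 requires. A vote takes moderate time.

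**Disturbed groups.** Let $I_i$ be the set of sites in $(a-2W,a+\ell^{31}]$. Give each site of the padded root Poisson clocks, running over the whole tree, for its own deletion, redrawing and insertions. The clocks of $I_i$ have total rate at most $C\ell^{31}$, and they are independent of $x$ and $M$. A group is *disturbed at step $i$* if one of these clocks rings within distance $s$ of the root, on the path to one of its leaves.

**Proposition 1 (Undisturbed groups are right).** *Suppose that $s\le e^{-\sqrt\ell}$, that $n\le e^{3\ell}$, and that there are at most $e^\ell$ groups. Outside an event of negligible probability, the run with true decisions stops at step $M+\ell^2$, and at each step $i$ every undisturbed group votes for $x_i$.*

*Proof.* The expected number of pairs of a step $i\le M+\ell^2$ and a chosen leaf is $e^{O(\ell)}$. The padded process is independent of $M$, so a union bound over these pairs preserves negligibility. In particular, all the events $\mathcal A_a$ that are needed hold outside a negligible event.

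*(A) Localization.* For $a>0$, define the *local word* of a leaf to be the $\ell^{30}$ letters after the first passing position of $Y'$, provided that $J\in(a,a+2W]$ and that these letters lie in blocks of $I_i$. For $a=0$, take the first $\ell^{30}$ letters, provided that they lie in blocks of $I_i$. In all other cases use a fixed word.

The local word depends only on $x$ and on the blocks of $I_i$. When the events $\mathcal A_a$ hold, it equals the word that is read. For $a>0$, this is because $Y'$ starts after $L_a-5W$ and contains the test window of every position after $L_a$. It is therefore enough to analyse the vote computed from local words.

*(B) Independent leaves.* Suppose first that the group consists of the leaves of a star. By Lemma 6 and Markov's inequality, $\mathbb P^x(\mathcal A_a^c)$ is negligible for all $x$ outside a negligible set. Fix such an $x$, and let $a>0$.

Generate $Y'$ one letter at a time. Its first passing position is a stopping time, and tails have geometric length. Hence, given $J=j$, the letters that follow consist of a new tail and the blocks of $x_{j+1},x_{j+2},\dots$. This is the law of a leaf with root $(x_{j+1},x_{j+2},\dots)$.

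We apply Lemma 5 to this shifted root, and then Lemma 3(b), using $v\ge U$. The exceptional cases in the definition of the local word contribute a moderate multiple of a negligible probability. So the mean of $G_{F,v}$ on the local word is within $2e^{-4K}$ of $\sum_dp_dF(a+v+d)$.

The number of statistics, their norms and $e^K$ are all moderate. If $A_1$ is large enough, Hoeffding's inequality shows that, outside a negligible event, every $\overline G_{F,v}$ is within $e^{-4K}$ of its mean and $\|\hat p-p\|_1\le e^{-4K}$. Then
$$|\overline G_{F,v}-QF(a+v)|\le e^{-3K}.$$
By (8), the error in $F(i+u_D)$ is at most $2^Ke^{-3K}+e^{-2K}\le e^{-K}$. For $a=0$, the same bound follows directly from Lemma 5 and Hoeffding's inequality. By Lemma 4, the vote is right.

*(C) General groups.* Condition on $x$ and on the group being undisturbed. Its leaves lie below different lineages, so their blocks from $I_i$ are independent and have evolved from $x$ for time $h-s$. The same conditional law arises on the star. There the conditioning event has probability at least $1-Cm_0\ell^{31}s\ge1/2$. So the conditional probability of a wrong vote is at most twice that in (B).

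*(D) Stopping.* Two distinct windows of length $\ell^2$ in $x$ agree with probability at most $(\max_\sigma\pi_\sigma)^{\ell^2}$, even if they overlap. An early match with the pad is therefore negligible. The cap in Step 4 is smaller than $M+\ell^2$ only if $\ell^2$ consecutive blocks of the true root are empty. This has probability at most $n\eta^{\ell^2}$. ∎

### 4.3 Proof of Theorem 1

Put
$$\ell=\big\lfloor\min\{\log(1/s),\ \exp((\log m)^{c_0})\}\big\rfloor .$$
The expression in parentheses in (2) is at least $e^{-2\ell-2}$. If $\ell<\ell_0$ or $n>e^{2\ell+2}$, the bound is trivial for large $C$, and we return the empty word. Assume otherwise. For a small absolute $c_0$, all the moderate quantities above are at most $e^{\sqrt{\log m}}$. In particular $m\ge31m_0$.

**(A) Five groups along one path.** Restrict $T$ to $m$ leaves below different lineages. Starting at the root, always move to a child with the most leaves below it. Stop at the last branching vertex, and call the path so far the *spine*. Its length is at most $s$.

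List the subtrees that leave the spine, one for each departing edge, from top to bottom. Put last the chosen child of the final vertex, which carries a single leaf. Every other subtree in the list has at most as many leaves as all the later ones together.

Suppose that the list has $m'>m_0$ leaves in total, and remove the shortest initial run with at least $m_0$ leaves. At least $(m'-m_0)/2$ leaves remain. Starting from $31m_0$ leaves, we can do this four times and still have $m_0$ left. This gives five disjoint runs, and we take a group of $m_0$ leaves from each.

**(B) Contracting the spine.** Extend each chosen leaf by simulation, for a time equal to the depth at which its path leaves the spine. Let $T^\circ$ be the extended tree with the spine contracted to the root. Its leaves are at depth $h$ and lie below different lineages at level $s$. Different groups share no edge of $T^\circ$. We run the estimator as if the tree were $T^\circ$, and decide by majority.

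By stationarity, the sequence jumps on the spine with probability at most $qns$. Given the root and the absence of such a jump, the extended leaves have exactly the law of the process on $T^\circ$. Hence
$$\mathbb P_T(\mathrm{error})\le qns+\mathbb P_{T^\circ}(\mathrm{error}).$$

**(C) The error on $T^\circ$.** Outside the negligible event of Proposition 1, an error requires three disturbed groups at the same step. At a given step, the groups are disturbed independently, each with probability at most $Cm_0\ell^{31}s$. Since $\mathbb E(M+\ell^2)\le n\ell^2$ and $s\le e^{-\ell}$,
$$\mathbb P_{T^\circ}(\mathrm{error})\le10\,n\ell^2(Cm_0\ell^{31}s)^3+e^{-c\ell^2}\le ns^2+e^{-2\ell-2}.$$
This proves (2).

The groups are found in time $O(|T|)$. The expected number of steps is at most $\ell^2(n+2)$. The expected cost per step, including the simulation of the pad, is moderate. This gives the running time. ∎

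### 4.4 Proof of Theorem 2

(a) Reveal the sequence at the end of the first edge. The leaves then carry no further information about the root. Let $P_t$ be the transition kernel. By reversibility, the optimal error is
$$\sum_y\Pi(y)\big(1-\max_{y'}P_t(y,y')\big).$$
Let $q_y\le C(|y|+1)$ be the jump rate at $y$. The probability of exactly one jump is at least $q_yt\,e^{-C(|y|+1)t}$. Therefore
$$1-P_t(y,y)\ge q_yt-C(|y|+1)^2t^2.$$
For $y'\ne y$, we have $1-P_t(y,y')\ge1-q_yt\ge q_yt-(q_yt)^2$. Under $\Pi$, the mean of $q_y$ is $qn$ and the mean of $(|y|+1)^2$ is at most $2n^2$. The claim follows.

(b) We use the following theorem from the preprint [OAI26b]. No other proof in this paper depends on it.

> For every fixed deletion probability in $(0,1)$, the least total variation distance between the trace laws of two distinct binary words of length $L$ is $o(L^{-B})$ for every $B>0$.

By Section 2.1, a leaf is obtained by deleting each root letter with probability $\eta$ and then applying a random map that sees only the retained word. Take $L=\lceil m^{\alpha/2}\rceil$, and write a closest pair $y,y'$ using two letters of positive $\pi$-probability. The laws of the $m$ leaves under $y$ and $y'$ are at distance $o(1)$. The error is therefore at least $\frac12\min\{\Pi(y),\Pi(y')\}=e^{-O(L)}$, which exceeds $\exp(-m^\alpha)$ for large $m$. ∎

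### 4.5 Proof of Theorem 3

The tree may be arbitrarily large. We first use a bounded search to select few lineages that detect all small cuts.

**Lemma 7 (Selection of lineages).** *Let $p,k\ge1$ be integers and put $N=(p+2k+1)^{k+1}$. In time $O(N|T|)$ one can find a set $\mathcal L$ of at most $N$ lineages and a set $\mathcal E$ of at most $N$ edges of $T(s)$ with the following property. If a set $\mathcal C$ of at most $k$ edges leaves at most $p$ lineages of $\mathcal L$ uncovered, then $\mathcal C\cap\mathcal E$ leaves at most $p+k$ lineages of $T(s)$ uncovered.*

*Proof.* We process edge sets $\mathcal D$ recursively, starting from the empty set. If $\mathcal D$ leaves at most $p+k$ lineages uncovered, we do nothing.

Otherwise, let $T_{\mathcal D}$ be the union of the paths from the root to the uncovered lineages. Start with a frontier consisting of its edges at the root. While the frontier has at most $p+k$ edges, replace one of its non-terminal edges by the child edges in $T_{\mathcal D}$.

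A replacement enlarges the frontier unless it occurs at a vertex that has lost a child. The lost subtrees are disjoint, and each contains an edge of $\mathcal D$. So there are at most $p+2k$ replacements. Add the replaced edges to $\mathcal E$. Choose $p+k+1$ frontier edges, and add to $\mathcal L$ one uncovered lineage below each. If $|\mathcal D|<k$, process $\mathcal D\cup\{e\}$ for each replaced edge $e$. At most $(p+2k+1)^k$ sets are processed, which gives the bounds on size and time.

Now let $\mathcal C$ be as in the statement. Suppose that a processed set $\mathcal D\subset\mathcal C\cap\mathcal E$ leaves more than $p+k$ lineages uncovered. Any edge that was not replaced covers at most one of the $p+k+1$ lineages chosen for $\mathcal D$. Since $\mathcal C$ covers at least $k+1$ of them, it contains a replaced edge $e$. This edge lies in $T_{\mathcal D}$, so $e\notin\mathcal D$. Thus $\mathcal D\cup\{e\}$ is a larger processed subset of $\mathcal C\cap\mathcal E$. Starting from the empty set, we must therefore reach one that leaves at most $p+k$ lineages uncovered. ∎

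**Upper bound.** Put
$$\ell=\lceil\log n\rceil,\qquad k=\lceil(B+2)(\log n)^{1/3}\rceil,\qquad m_1=(2k+1)m_0.$$
Choose $A_2\ge2$ so that $m\ge2m_1+2k$ for large $n$. We may assume that there are more than $m$ lineages, since otherwise $H_m=1$. Apply Lemma 7 with $(2m_1,2k)$ in place of $(p,k)$. Then $\log N\le(\log n)^{1/3+o(1)}$, and so
$$(CN\ell^{31})^{k+1}=n^{o(1)}. \tag{9}$$

List $\mathcal L$ in depth-first order and choose a leaf below each lineage. Cut the list into consecutive groups of $m_0$. Each lineage takes the vote of its group, and the fewer than $m_0$ left over do not vote.

A set of edges *supports* a letter $\sigma$ if it has at most $k$ edges and covers all but at most $m_1$ of the lineages in $\mathcal L$ that do not vote for $\sigma$. We decide for a letter with a supporting set $\mathcal C$ that maximizes $\mathrm{wt}(\mathcal C\cap\mathcal E)$, and arbitrarily if there is none. Edges outside $\mathcal E$ that cover the same part of $\mathcal L$ are interchangeable, so only $O(N)$ edges matter. By (9), exhaustive search takes time $n^{o(1)}$ per step. The bound on the running time follows.

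Fix a step $i$, and work outside the negligible event of Proposition 1. Let $\mathcal C_1$ be the set of edges on the paths to $\mathcal L$ where a clock of $I_i$ rings. These paths have total length at most $Ns$, so
$$\mathbb P(|\mathcal C_1|>k)\le(C\ell^{31}Ns)^{k+1}\le n^{-B-2+o(1)}.$$

Suppose that $|\mathcal C_1|\le k$. Each edge covers an interval of $\mathcal L$, so at most $2k$ groups are partly but not wholly covered. Groups with no covered lineage are undisturbed and vote for $x_i$. Hence $\mathcal C_1$ supports $x_i$.

If another letter is chosen, it has a supporting set $\mathcal C_2$ with $\mathrm{wt}(\mathcal C_2\cap\mathcal E)\ge\mathrm{wt}(\mathcal C_1\cap\mathcal E)$. No lineage votes for both letters, so $\mathcal C_1\cup\mathcal C_2$ leaves at most $2m_1$ lineages of $\mathcal L$ uncovered. By Lemma 7, the pair $(\mathcal C_1\cap\mathcal E,\ \mathcal C_2\cap\mathcal E)$ is allowed in the definition of $H_m$. Therefore
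$$\mathrm{wt}(\mathcal C_1\cap\mathcal E)\le H_m.$$

A given set $\mathcal D$ is contained in $\mathcal C_1$ with probability at most $(C\ell^{31})^{|\mathcal D|}\,\mathrm{wt}(\mathcal D)$. Sum this over the sets $\mathcal D\subset\mathcal E$ with at most $k$ edges and weight at most $H_m$. By (9), the result is at most $n^{o(1)}H_m$. A union bound over the steps, whose expected number is at most $n\ell^2$, proves (a).

**Lower bound.** Take a pair $\mathcal C_1,\mathcal C_2$ that attains $H_0$. Removing edges only increases weights. So we may assume that the two sets are disjoint and that every lineage is covered by exactly one of their edges. Every edge has length at most $s$, and hence
$$|\mathcal C_1|+|\mathcal C_2|\le\frac{2\log(1/H_0)}{\log(1/s)}.$$

Reveal $M$ and the block of each root site at the lower endpoint of each of these edges. The leaves, even with their ancestral sites, then carry no further information. Given $M$, the sites present independent copies of one estimation problem. Let $p$ be its optimal error.

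Choose distinct letters $\sigma,\tau$ of positive $\pi$-probability. Consider the observation that the block is the single letter $\tau$ below every edge of $\mathcal C_1$, and the single letter $\sigma$ below every edge of $\mathcal C_2$. From the root letter $\sigma$, it arises if the letter is redrawn to $\tau$ once on each edge of $\mathcal C_1$ and nothing else happens to this site on or above the cut. This has probability at least
$$c^{|\mathcal C_1|+|\mathcal C_2|}\,\mathrm{wt}(\mathcal C_1)\ge H_0^{1+o(1)}.$$
The same bound holds from the root letter $\tau$, using $\mathcal C_2$. Hence $p\ge cH_0^{1+o(1)}$. The probability that all sites are recovered is at most
$$\mathbb E(1-p)^M=\frac1{1+(n-1)p}.$$
This proves (b). ∎

## 5 Discussion

For long sequences, exact recovery is governed mainly by the few mutations that occur near the root. Once $\exp((\log\log n)^{O(1)})$ spare lineages are available there, the missing alignment and the later divergence cost at most a factor $n^{o(1)}$, in the sense of Theorem 3.

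Several questions remain. We have not optimized $c_0$, and the constants are far too large for practical use. The exact dependence on $m$ lies somewhere between (2) and Theorem 2(b). Theorem 3 leaves a gap on trees where removing $m$ lineages changes the exponent of $H_0$. Finally, we have assumed bounded height, known rates and single-letter indels, and it would be interesting to relax each of these assumptions.

## A Some properties of the block generating function

**Lemma 8.**

*(a) On the closed unit disc, $|\varphi|\le1$, $|\chi|\ge c$ and $|\varphi(w)-\varphi(w')|\ge c|w-w'|$.*

*(b) If $0<\alpha\le c$ and $\theta^2\le c\alpha$, then $e^{-\alpha+\mathrm i\theta}=\varphi(w)$ for some $|w|\le e^{-\alpha/2}$.*

*Proof.* (a) The function $\varphi$ is a probability generating function, and $|\chi|\ge\kappa(1-r)/2$. Also
$$\varphi(w)-\varphi(w')=\frac{(1-\eta)(1-r)(w-w')}{(1-rw)(1-rw')},$$
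and both $1-\eta$ and $1-r$ are at least $e^{-\mu h}$.

(b) Near $z=1$, uniformly in $\lambda$,
$$\varphi^{-1}(z)=1-\frac{(1-r)(1-z)}{1-\eta-r(1-z)}=1-\frac{1-z}\beta+O(|1-z|^2).$$
Hence $\log|\varphi^{-1}(e^{-\alpha+\mathrm i\theta})|=-\alpha/\beta+O(\alpha^2+\theta^2)$. Since $\beta\le1$, this is at most $-\alpha/2$ when $c$ is small. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $n$, $q$, $M$ | mean number of sites, jump rate per site, length of the root |
| $\beta,\eta,r,\kappa,\varphi$ | parameters and generating function of a block at time $h$ |
| $\partial T(s)$, $H_m(T,s)$ | lineages at level $s$, cut parameter of Section 2.2 |
| $\ell$, $m_0$ | accuracy parameter, size of a group |
| $\delta_j,K_j,b_j,u_j$ | scale, order, window and evaluation point at level $j$ |
| $D,\delta,K,U$ | top level, and its scale, order and memory |
| $a$, $W$, $I_i$ | anchor, alignment width, sites relevant to step $i$ |
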